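# The Optimal Sample Complexity Exponent for Learning Higher-Order Markov Random Fields from Out-of-Equilibrium Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a strongly coupled binary Markov random field of order $k$, degree $d$ and coupling strength $\beta$ from equilibrium data takes $\exp(\Omega(\beta d^{k-1}))$ samples in the worst case. For Ising models, far fewer are known to suffice when each sample is one step of Glauber dynamics from a uniformly random configuration. We determine the size of this reduction at every order: the optimal exponent is $\Theta(\beta d^{k/2-1})$. A convex estimator attains it from the spin flips alone, without knowing the rates of the reversible dynamics. No adaptive choice of initial configurations improves it by more than a constant factor. The main tool is a sharp reverse Littlewood–Offord inequality for low-degree polynomials.

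## 1. Introduction

A Markov random field (MRF) describes a distribution over many variables through interactions among small groups of them. The largest group size $k$ is the order of the model. Order two gives the Ising model, and higher orders appear in spin glasses, error-correcting codes and constraint satisfaction. When the interactions have to be inferred from measurements, the number of samples is often the limiting resource.

For independent equilibrium samples the problem is well understood. Efficient algorithms exist for Ising models (Bresler, 2015; Vuffray et al., 2016) and for every fixed order (Hamilton et al., 2017; Klivans & Meka, 2017; Vuffray et al., 2020). Their cost is at least exponential in the total strength of the interactions at a spin, which can be of order $\beta d^{k-1}$. Such a dependence is unavoidable (Santhanam & Wainwright, 2012).

Bresler et al. (2018) began the rigorous study of learning from one trajectory of Glauber dynamics. Gaitonde et al. (2025a) showed that a trajectory reduces the running time for higher-order models to nearly quadratic in the number of spins. The same authors later learned Ising models from the flips alone (Gaitonde et al., 2025b). The sample complexity in these works remains exponential in the total strength.

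Dutt et al. (2021) found that this changes far from equilibrium. In their M-regime, each sample is a single update of a fresh uniform configuration. For Ising models they proved a bound scaling as $e^{2\beta d}$ and measured much smaller exponents. Gaitonde & Mossel (2024) improved the bound to $e^{O(\beta\sqrt d)}$, whose exponent is the typical size of a local field. To our knowledge, no matching lower bound and no such reduction for higher orders has been published. Dutt et al. also asked which initial distributions are most informative, and proposed general MRFs and other dynamics for future work.

In this work we find the optimal exponent, up to a constant factor, for binary MRFs of every order. It is set by the typical *change* in a local field when one neighbor flips, and equals $\Theta(\beta d^{k/2-1})$ in the worst case. The degree therefore leaves the exponent for pairwise models, but provably stays in it for every $k\ge3$. With three-spin interactions the exponent falls from $\beta d^2$ at equilibrium to $\beta\sqrt d$. The upper bound holds for unknown reversible dynamics, and the lower bound holds against any active learner.

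An update is informative only if the local field is small, and the local field is a polynomial of degree $k-1$. We therefore show that such a polynomial is often small, and that no other low-degree polynomial can be negligible on the set where this happens. Lower bounds on small-ball probabilities of *linear* sums are the subject of reverse Littlewood–Offord theory (Beck, 1983; He et al., 2024). For linear forms, our inequality is also close to the two-dimensional margin condition of Chardon et al. (2024). The polynomial Littlewood–Offord problem (Meka et al., 2016; Grebennikov, 2026) concerns bounds in the opposite direction.

Section 2 defines the problem. Section 3 presents the estimator, the matching bounds and the polynomial inequality. Section 4 gives applications, including a nearly quadratic-time algorithm, and Section 5 concludes. The proofs are in Appendices S1–S4.

## 2. Problem statement

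### 2.1 Markov random fields

A binary MRF of order $k\ge2$ on $n\ge3$ spins is a distribution on $\{-1,+1\}^n$ of the form
$$\mu(\sigma)\propto\exp\Big(\sum_{1\le|S|\le k}J_S\sigma_S\Big),\qquad \sigma_S=\prod_{i\in S}\sigma_i .$$
The local field at spin $i$ is $h_i(\sigma)=\sum_{S\ni i}J_S\sigma_{S\setminus i}$, with coefficient vector $\underline J_i=(J_S)_{S\ni i}$. The *effective coupling* of two distinct spins is
$$\tau_{ij}=\Big(\sum_{S\ni i,j}J_S^2\Big)^{1/2},$$
and the edge set is $E=\{(i,j):\tau_{ij}>0\}$. We use the following parameters.

- $d$ is the maximum degree, and $D\ge1$ is the maximum number of nonzero couplings containing one spin.
- $\beta=\max_S|J_S|$ is the coupling strength, and $w=\max_i\|\underline J_i\|_1$ is the width.
- $\alpha=\min_{(i,j)\in E}\tau_{ij}$ is the weakest effective coupling.
- $\tau$ is the largest of the numbers $\tau_{ij}$ and $|J_{\{i\}}|$.

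An $N$-element set has at most $(N+1)^t$ subsets of size at most $t$. Hence
$$D\le(d+1)^{k-1},\qquad w\le\beta D,\qquad \beta\le\tau\le\beta d^{k/2-1}.\tag{1}$$
Throughout, $C$ and $c$ are positive constants that depend only on $k$ and may change between occurrences.

### 2.2 Dynamics and observations

A step of Glauber dynamics picks a uniform spin $i$ and gives it the value $y$ with probability $e^{yh_i}/(2\cosh h_i)$. Our upper bound allows more general dynamics. Write $\sigma^{\oplus i}$ for $\sigma$ with spin $i$ flipped.

**Condition 1.** The transition matrix $P$ is reversible with respect to $\mu$, and for some $\gamma\in(0,1]$,
$$\gamma\le n\big[P(\sigma,\sigma^{\oplus i})+P(\sigma^{\oplus i},\sigma)\big]\le2\qquad\text{for all }\sigma,i.$$

Glauber and Metropolis dynamics satisfy this with $\gamma=1$. The learner does not need to know $P$.

### 2.3 Multi-start dynamics and the model selection problem

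In the **M-regime** we observe $m$ independent pairs $(\sigma^0,\sigma^1)$, with $\sigma^0$ uniform and $\sigma^1\sim P(\sigma^0,\cdot)$.

In the **active regime** the learner runs $m$ Glauber steps. It chooses the starting configuration of each step using all earlier observations, and sees both the result and the identity of the updated spin. Since it may start from the previous output, this regime includes any number of trajectories of any lengths.

Parameter estimation asks for $\|\hat{\underline J}_i-\underline J_i\|_2\le\epsilon$ at every spin. Structure learning asks for $E$. The first task with $\epsilon=\min(1,\alpha)/3$ solves the second, by thresholding the estimated effective couplings at $\alpha/2$.

## 3. Learning Markov random fields from dynamics

### 3.1 Learning algorithm

We apply the regularized pseudo-likelihood estimator D-RPLE of Dutt et al. (2021), with monomial features, to the flips only. Suppose $m_i$ samples satisfy $\sigma^1=(\sigma^0)^{\oplus i}$. Record each as $(x^t,y^t)$, where $y^t$ is the new value of spin $i$ and $x^t$ lists the other spins. Let $\varphi(x)=(x_U)_{|U|\le k-1}$ and define
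$$\mathcal L(u)=-\frac1{m_i}\sum_{t=1}^{m_i}\ln\big[1+y^t\tanh\langle u,\varphi(x^t)\rangle\big],$$
$$\textbf{D-RPLE:}\quad\hat{\underline J}_i\in\operatorname*{argmin}_u\ \mathcal L(u)+\lambda\|u\|_1,\qquad\lambda=\sqrt{32\ln(8n^{2k}/\delta)/m_i}.$$
This is a convex program in at most $n^{k-1}$ variables.

**Theorem 1 (M-regime: upper bound).** *Assume Condition 1, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, D-RPLE satisfies $\|\hat{\underline J}_i-\underline J_i\|_2\le\epsilon$ for all $i$, provided that $m\ge C\gamma^{-3}\Lambda\,n\ln(n/\delta)$ for one of the following values of $\Lambda$:*

*i) $\Lambda=D^{2k+1}e^{C\tau}\epsilon^{-2}$;*

*ii) $\Lambda=(1+w)^{4k+2}e^{C\tau}\epsilon^{-4}$;*

*iii) $\Lambda=D^{4k}e^{C\tau'}\epsilon^{-2}$, where $\tau'=\beta D^{\frac{k-2}{2k-2}}(\ln2D)^{k/2-1}$.*

Part (ii) assumes no sparsity and is polynomial in the width. Part (iii) covers models in which a few pairs of spins share many interactions, so that $\tau$ is large.

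### 3.2 Optimal scaling of the sample complexity

For $0<\alpha\le\beta$, let $\mathcal M$ be the class of order-$k$ models with degree at most $d$, couplings bounded by $\beta$, and $\tau_{ij}\ge\alpha$ on every edge.

**Theorem 2 (Lower bounds).** *Let $d\ge d_0(k)$ and $n\ge16(d+1)$. Suppose an algorithm recovers $E$ with probability at least $3/4$ for every model in $\mathcal M$.*

*i) If it uses $m$ steps in the active regime, then*
$$m\ge\frac{n}{8\alpha^2}\exp\big(c\beta d^{k/2-1}-2\alpha\big)\ln\Big\lfloor\frac n{d+1}\Big\rfloor .$$

*ii) If it uses $m$ independent samples from $\mu$, or $m$ steps of a stationary Glauber trajectory, then*
$$m+1\ge2^{-d-3}\exp\Big(2\beta\binom{d-2}{k-1}\Big).$$

Theorem 1(i), Eq. (1) and Theorem 2(i) together give our main result.

**Corollary 1 (Optimal exponent).** *Fix $k\ge2$. Let $d$ be sufficiently large, $n\ge(d+1)^2$, $\alpha\le\min(1,\beta)$ and $\beta d^{k/2-1}\ge\ln d$. In both the M-regime and the active regime, the number of Glauber steps needed to learn the structure of every model in $\mathcal M$ with probability $3/4$ is*
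$$m^\star=\exp\big(\Theta(\beta d^{k/2-1})\big)\,\frac{n\ln n}{\alpha^2}.$$

The last hypothesis only serves to absorb the prefactors into the exponential. Taking $d=\lfloor D^{1/(k-1)}\rfloor-1$ in Theorem 2 shows that the exponent in Theorem 1(iii) is also optimal, up to its logarithm. Table 1 summarizes the results.

| Data | Degree $d$ | $D$ interactions per spin |
|---|---|---|
| Equilibrium | $\Omega(\beta d^{k-1})$ | $\Omega(\beta D)$ |
| M-regime | $O(\beta d^{k/2-1})$ | $\tilde O(\beta D^{(k-2)/(2k-2)})$ |
| Active regime | $\Omega(\beta d^{k/2-1})$ | $\Omega(\beta D^{(k-2)/(2k-2)})$ |

*Table 1. Worst-case exponents of the sample complexity at strong coupling.*

### 3.3 A reverse Littlewood–Offord inequality for polynomials

For a function $f$ on $\{-1,+1\}^N$, let $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Expectations and norms of such functions refer to the uniform measure.

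**Theorem 3.** *For every $r\ge1$ there is $K=K(r)\ge1$ with the following property. Let $p$ and $q$ be polynomials of degree at most $r$ on $\{-1,+1\}^N$. Suppose $T>0$ satisfies $|\mathbb Ep|\le T$ and $\|\partial_jp\|_2\le T$ for all $j$. Then*
$$\mathbb E\big[q^2\,\mathbf 1\{|p|\le KT\}\big]\ge\frac{\theta^{2r+1}}K\,\mathbb Eq^2,\qquad\theta=\min\Big(1,\frac T{\sqrt{\operatorname{Var}p}}\Big).$$

The bound does not depend on $N$. The power $2r+1$ is attained by $p=\sum_jx_j$ and $q=p^r$. Lemma 2 in Appendix S3 shows that the width of the window is optimal up to a constant in every degree.

The link with learning is that $\|\partial_jh_i\|_2=\tau_{ij}$. Any change $q$ of the local field is therefore visible on configurations where $|h_i|=O(\tau)$. There, both outcomes of an update have probability at least $\frac12e^{-O(\tau)}$.

## 4. Applications

### 4.1 Models with polynomial dependence on the degree

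Suppose that any two spins share at most $b\ge1$ interactions. Then $\tau\le\beta\sqrt b$, so $\mathrm{poly}(D)\,e^{C\beta\sqrt b}\epsilon^{-2}n\ln n$ Glauber steps suffice. This includes, with $b=1$, all models whose factor graph has no four-cycle.

At the dense extreme, take $|J_S|\le\beta_0n^{-(k-1)/2}$ for $|S|=k$ and no other couplings. This is the scaling of the $k$-spin glass at inverse temperature $\beta_0$. Here $\tau\le\beta_0/\sqrt n$. The couplings can thus be learned to inverse-polynomial accuracy in polynomial time for all $\beta_0=O(\sqrt n\ln n)$, whatever their signs.

### 4.2 Active learning

Dutt et al. (2021) observed that their active learner saved about half of the samples but left the scaling in $\beta$ unchanged. Corollary 1 gives a worst-case counterpart: uniform initial states are optimal up to a constant factor in the exponent. In the hard models, two spins have large local fields in *every* configuration, so no query exposes the edge between them.

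### 4.3 Nearly quadratic time from short trajectories

The running time of D-RPLE is $n^{O(k)}$. Short trajectories remove this cost and keep the optimal exponent.

**Theorem 4.** *Suppose upper bounds on $d,\tau$ and a lower bound on $\alpha$ are known. There are a length $L\le n+6$ and a number*
$$R\le C\big(d/\min(1,\alpha)\big)^Ce^{C\tau}\ln(n/\delta)$$
*such that $E$ can be recovered in time $O(Rn^2)$, with probability at least $1-\delta$, from $R$ independent Glauber trajectories of length $L$ with uniform starts and observed update locations.*

The algorithm uses a variant of the update-pattern statistic of Gaitonde et al. (2025a). Restarts replace the factor $e^{O(kw)}$ in their single-trajectory guarantee by $e^{C\tau}$.

## 5. Conclusions and future work

Out-of-equilibrium samples lower the exponent for learning binary MRFs from order $\beta d^{k-1}$ to order $\beta d^{k/2-1}$, and no choice of initial states lowers it further. We have not determined the constant in the exponent, nor whether the logarithm in Theorem 1(iii) is needed.

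Larger alphabets will need a different answer. Let $s,s'$ be sums of two disjoint groups of $N$ signs, and put $z=s+\mathrm is'$. The three quadratics
$$p_a=\operatorname{Re}(e^{2\pi\mathrm ia/3}z^2)-|z|^2/2+N,\qquad a=0,1,2,$$
have mean zero and bounded coefficients, yet $\max_ap_a\ge N$ everywhere. A letter with field zero that competes against three letters with fields $\beta p_a$ is drawn with probability at most $e^{-\beta N}$, although the effective couplings are $O(\beta\sqrt N)$.

## S1. Analysis of the estimator D-RPLE

Write $r=k-1$. We use hypercontractivity (O'Donnell, 2014, Theorem 9.21): a polynomial $f$ of degree at most $r$ satisfies $\|f\|_t\le(t-1)^{r/2}\|f\|_2$ for $t\ge2$. Taking $t=4$ and applying Hölder's inequality gives, for $f,g$ of degree at most $r$,
$$\|fg\|_2\le3^r\|f\|_2\|g\|_2,\qquad\|f\|_2\le3^r\|f\|_1.\tag{S1}$$

The analysis rests on the smallest eigenvalue of the Fisher information,
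$$\kappa=\min_i\min_q\frac{\mathbb E[q^2\operatorname{sech}^2h_i]}{\mathbb Eq^2},$$
where $q$ ranges over nonzero polynomials of degree at most $r$ in the spins other than $i$.

### S1.1 Proof of the upper bound

**Proposition 1 (Fisher information).** *Both of the following hold:*
$$\kappa\ge c\,\min(1+w,\sqrt D)^{-(2k-1)}e^{-C\tau},\qquad\kappa\ge c\,D^{-(2k-1)}e^{-C\tau'}.$$

**Proposition 2 (Estimation error).** *The conclusion of Theorem 1 holds whenever*
$$m\ge C\gamma^{-3}\kappa^{-2}\min\big(D^2\epsilon^{-2},(1+w)^4\epsilon^{-4}\big)\,n\ln(n/\delta).$$

*Proof of Theorem 1.* Substitute Proposition 1 into Proposition 2. ∎

### S1.2 Fisher information

*Proof of Proposition 1.* Apply Theorem 3 to $p=h_i$ with $T=\max(1,\tau)$. The standard deviation of $p$ is at most $\min(w,\tau\sqrt D)$, so $1/\theta\le\min(1+w,\sqrt D)$. The first bound follows from $\operatorname{sech}^2p\ge e^{-2|p|}$.

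For the second bound we apply Theorem 3 twice. Call a variable *heavy* if it occurs in more than $D^{1-1/r}$ monomials of $p$, and *light* otherwise. There are at most $rD^{1/r}$ heavy variables. Write $x=(y,z)$, with $y$ heavy and $z$ light, and set
$$\bar p(y)=\mathbb E_zp,\qquad Q(y)=\mathbb E_zq^2,\qquad T_1=\beta(rD^{1/r})^{(r-1)/2}.$$

Each variable occurs in at most $(rD^{1/r})^{r-1}$ monomials of $\bar p$. Hence Theorem 3 applies to $\bar p$ with $T=T_1$ and $\theta\ge D^{-1/2}$. Since $Q$ is a sum of squares of polynomials of degree at most $r$,
$$\mathbb E\big[Q\,\mathbf 1\{|\bar p|\le KT_1\}\big]\ge\zeta\,\mathbb Eq^2,\qquad\zeta=K^{-1}D^{-r-1/2}.$$

For a light variable $j$, put $I_j(y)=\mathbb E_z(\partial_jp)^2$. We have $\|\partial_jp\|_2\le T_1$, so Jensen's inequality and hypercontractivity give $\mathbb EI_j^{t/2}\le(t^{(r-1)/2}T_1)^t$ for $t\ge2$.

Let $T_2=eKt^{(r-1)/2}T_1$, and call $y$ *bad* if $I_j(y)>T_2^2$ for some light $j$. At most $rD$ variables occur in $p$, so $y$ is bad with probability at most $rDe^{-t}$. For $t=C\ln2D$, Cauchy–Schwarz and (S1) give
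$$\mathbb E[Q\,\mathbf 1_{\rm bad}]\le3^r\sqrt{rDe^{-t}}\;\mathbb Eq^2\le\tfrac\zeta2\,\mathbb Eq^2.$$

If $y$ is not bad and $|\bar p(y)|\le KT_1$, then $p(y,\cdot)$ satisfies the hypotheses of Theorem 3 with $T=T_2$. Its variance is at most $\sum_jI_j(y)\le rDT_2^2$. Therefore
$$\mathbb E_z\big[q^2\mathbf 1\{|p|\le KT_2\}\big]\ge K^{-1}(rD)^{-r-1/2}Q(y).$$
Integrating over these $y$ and using $T_2\le C\tau'$ completes the proof. ∎

### S1.3 Estimation error

Detailed balance turns the flips into logistic samples; Gaitonde et al. (2025b) also use reversibility to learn from flips. The rest follows the restricted strong convexity scheme of Negahban et al. (2009), as in Dutt et al. (2021), except that we keep the weight $\operatorname{sech}^2h_i$ inside the Hessian.

*Proof of Proposition 2.* Fix $i$. Let $a(x)\in[\gamma,2]$ be the middle expression in Condition 1, which depends only on the other spins $x$. By detailed balance, a sample is a flip of $i$ with record $(x,y)$ with probability
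$$2^{-n}\,\frac{a(x)}n\,\frac{e^{yh_i(x)}}{2\cosh h_i(x)}.$$
The total is at least $\gamma/(2n)$. By the Chernoff bound, $m_i\ge\gamma m/(4n)$ for all $i$ with probability at least $1-\delta/2$.

Given which samples are flips of $i$, their records are i.i.d. They satisfy $\mathbb E[y\mid x]=\tanh h_i(x)$, and $x$ has density at least $\gamma/2$ with respect to the uniform measure. At the true parameter,
$$\nabla\mathcal L=\frac1{m_i}\sum_t\big(\tanh h_i(x^t)-y^t\big)\varphi(x^t),\qquad\nabla^2\mathcal L=\frac1{m_i}\sum_t\operatorname{sech}^2h_i(x^t)\,\varphi(x^t)\varphi(x^t)^\top .$$
The gradient has mean zero. The mean of the Hessian is at least $\kappa'I$, where $\kappa'=\gamma\kappa/2$.

The summands have entries bounded by $2$ and $1$ respectively. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$ and for all $i$, we have $\|\nabla\mathcal L\|_\infty\le\lambda/2$ and every Hessian entry is within $\lambda$ of its mean.

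Let $\Delta=\hat{\underline J}_i-\underline J_i$, and let $\delta\mathcal L\ge0$ be the first-order Taylor remainder of $\mathcal L$ at $\underline J_i$ with increment $\Delta$. We use
$$\operatorname{sech}^2(h+t)\ge e^{-2|t|}\operatorname{sech}^2h.\tag{S2}$$
Integrating twice, the remainder of $\ln\cosh$ at $h$ with increment $z$ is at least
$$\tfrac14\big(e^{-2|z|}-1+2|z|\big)\operatorname{sech}^2h\ge\frac{z^2\operatorname{sech}^2h}{2(1+|z|)},$$
where the last step is equivalent to $\tanh|z|\le|z|$. Since $|\langle\Delta,\varphi\rangle|\le\|\Delta\|_1$, it follows that
$$2(1+\|\Delta\|_1)\,\delta\mathcal L\ge\kappa'\|\Delta\|_2^2-\lambda\|\Delta\|_1^2.\tag{S3}$$

Put $b=\min(w,\sqrt D\|\Delta\|_2)$. The triangle inequality gives $\|\underline J_i\|_1-\|\underline J_i+\Delta\|_1\le2b-\|\Delta\|_1$. Optimality of $\hat{\underline J}_i$ then gives $\delta\mathcal L+\frac\lambda2\|\Delta\|_1\le2\lambda b$. Hence $\|\Delta\|_1\le4b$ and $\delta\mathcal L\le2\lambda b$, and (S3) yields
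$$\kappa'\|\Delta\|_2^2\le4\lambda b+32\lambda b^2.$$
Thus $\|\Delta\|_2\le\epsilon$ if either $\lambda\le\kappa'\epsilon/(64D)$ or $\lambda\le\kappa'\epsilon^2/(32(1+w)^2)$. The assumed sample size ensures one of these. ∎

## S2. Proof of the polynomial inequality

By scaling we take $T=1$. Write $\varsigma^2=\operatorname{Var}p$, and let $\hat f(S)$ denote Fourier coefficients. We first state a small-ball estimate with a side condition, and then derive Theorem 3 from it by a random restriction.

**Lemma 1.** *There is $K_0=K_0(r)\ge1$ with the following property. Let $p$ be as in Theorem 3 with $T=1$. Let $\Phi\ge0$ be a polynomial of degree at most $2r$ with $\mathbb E\Phi\le1$. Then*
$$\mathbb P\big(|p|\le K_0,\ \Phi\le K_0\big)\ge\min(1,1/\varsigma)/K_0 .$$

### S2.1 Reduction to the small-ball estimate

*Proof of Theorem 3.* Assume $q\ne0$. Let $M=2^{r+6}K_0$ and $W_\ell=\sum_{|S|=\ell}\hat q(S)^2$. Fix the level $\ell$ that maximizes $M^\ell W_\ell$. Then
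$$\sum_{\ell'>\ell}W_{\ell'}\le\frac{2W_\ell}M,\qquad\mathbb Eq^2\le2M^rW_\ell .$$

*Choosing the free variables.* Let $U$ contain each coordinate independently with probability $\theta^2$. Define
$$A=\sum_{\substack{S\subseteq U\\|S|=\ell}}\hat q(S)^2,\qquad B=\sum_{\substack{S\subseteq U\\|S|=\ell}}\ \sum_{S'\supsetneq S}\hat q(S')^2,\qquad V=\sum_{j\in U}\|\partial_jp\|_2^2 .$$
We have $\mathbb EA=\theta^{2\ell}W_\ell$ and $\mathbb EB\le2^{r+1}\mathbb EA/M$. Conditionally on $S\subseteq U$, the mean of $V$ is at most $\ell+\theta^2r\varsigma^2\le2r$, so $\mathbb E[AV]\le2r\,\mathbb EA$. Consequently
$$\mathbb E\Big[A-\frac{\mathbb EA}4-\frac{MB}{2^{r+3}}-\frac{AV}{8r}\Big]>0 .$$
Fix a set $U$ for which the bracket is positive. It satisfies
$$A\ge\theta^{2r}W_\ell/4,\qquad B\le2^{r+3}A/M,\qquad V\le8r .$$

*Fixing the other variables.* Write $x=(y,z)$, where $z$ lists the coordinates in $U$, and expand $q=\sum_{S\subseteq U}q_S(y)z_S$. Put
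$$\bar p(y)=\mathbb E_zp,\qquad\Phi_1(y)=\sum_{\substack{S\subseteq U\\|S|=\ell}}\big(q_S(y)-\hat q(S)\big)^2,\qquad\Phi_2(y)=\operatorname{Var}_zp .$$
Parseval's identity gives $\mathbb E\Phi_1\le B$ and $\mathbb E\Phi_2\le V$. Hence $\Phi=M\Phi_1/(2^{r+4}A)+\Phi_2/(16r)$ has mean at most $1$.

The polynomial $\bar p$ has the same mean as $p$, and its variance and derivative norms are no larger. By Lemma 1, a set of $y$ of probability at least $\theta/K_0$ satisfies
$$|\bar p|\le K_0,\qquad\Phi_1\le A/4,\qquad\Phi_2\le16rK_0 .$$

For each such $y$ we have $\mathbb E_zq^2\ge(\sqrt A-\sqrt{\Phi_1})^2\ge A/4$ and $\mathbb E_zp^2\le K_0^2+16rK_0$. For $K$ large enough, (S1) gives
$$\mathbb E_z\big[q^2\mathbf 1\{|p|>K\}\big]\le K^{-2}\,\mathbb E_z[q^2p^2]\le9^rK^{-2}\,\mathbb E_zq^2\,\mathbb E_zp^2\le\tfrac12\mathbb E_zq^2 .$$
Integrating over these $y$,
$$\mathbb E\big[q^2\mathbf 1\{|p|\le K\}\big]\ge\frac\theta{K_0}\cdot\frac A8\ge\frac{\theta^{2r+1}}{64K_0M^r}\,\mathbb Eq^2 .$$
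Enlarging $K$ finishes the proof. ∎

### S2.2 The small-ball estimate

A nearly centered polynomial changes sign across many edges of the cube. The difficulty is to rule out that all these crossings are long jumps. We write $p-\mathbb Ep$ as a divergence, remove the edges with long jumps, and show that what remains still correlates with the sign of $p$.

We use standard identities of discrete Malliavin calculus (Privault, 2008; Nourdin et al., 2010). Let $\mathbb E_j$ average over $x_j$. Then
$$\mathbb E[x_jf]=\mathbb E\,\partial_jf,\qquad\partial_j(fg)=\partial_jf\,\mathbb E_jg+\mathbb E_jf\,\partial_jg .$$
If each $b_j$ is independent of $x_j$, then $\mathbb E[x_jx_lb_jb_l]=\mathbb E[\partial_lb_j\,\partial_jb_l]$ for $j\ne l$. Therefore
$$\Big\|\sum_jx_jb_j\Big\|_2^2\le\sum_j\|b_j\|_2^2+\sum_{j,l}\|\partial_lb_j\|_2^2.\tag{S4}$$
Also, $\sum_j\|\partial_jf\|_2^2\le\deg(f)\operatorname{Var}f$.

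*Proof of Lemma 1.* Let $a\ge1$ be a large constant, chosen at the end. The constants $C$ in this proof do not depend on $a$.

If $\varsigma\le a$, Chebyshev's and Markov's inequalities give $\mathbb P(|p|\le5a,\ \Phi\le5a)\ge1/2$. Assume from now on that $\varsigma>a$, so that $\varsigma\le\|p\|_2\le2\varsigma$.

*Step 1: removing long jumps.* Let $v_j=\sum_{S\ni j}\hat p(S)x_{S\setminus j}/|S|$. Then
$$p-\mathbb Ep=\sum_jx_jv_j,\qquad\sum_j\|v_j\|_2^2\le\varsigma^2,\qquad\sum_{j,l}\|\partial_lv_j\|_2^2\le\varsigma^2 .$$
Let $\chi(t)=\min(1,\max(0,2-|t|/a))$. This cutoff is $1/a$-Lipschitz, vanishes for $|t|\ge2a$, and satisfies $1-\chi(t)\le|t|/a$.

Set $\chi_j=\chi(\partial_jp)$ and $b_j=v_j(1-\chi_j)$. Neither depends on $x_j$. Pointwise,
$$a|b_j|\le|v_j\,\partial_jp|,\qquad a|\partial_lb_j|\le\mathbb E_l|\partial_lv_j\,\partial_jp|+|\mathbb E_lv_j|\,|\partial_l\partial_jp| .$$
By (S1) and $\|\partial_jp\|_2\le1$,
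$$a\|b_j\|_2\le3^r\|v_j\|_2,\qquad a\|\partial_lb_j\|_2\le3^r\big(\|\partial_lv_j\|_2+\|v_j\|_2\|\partial_l\partial_jp\|_2\big).$$
Since $\sum_l\|\partial_l\partial_jp\|_2^2\le r$ for each $j$, (S4) gives
$$\Big\|p-\mathbb Ep-\sum_jx_jv_j\chi_j\Big\|_2\le\frac{C\varsigma}a.\tag{S5}$$

*Step 2: a test function.* Let
$$\Psi=\Phi+\varsigma^{-2}\sum_j\big(v_j^2+(\partial_jp)^2\big).$$
This is a nonnegative polynomial of degree at most $2r$ and mean at most $r+2$. By (S1) in degree $2r$, we have $\|\Psi\|_2\le C$, and hence $\sum_j\|\partial_j\Psi\|_2^2\le C$.

Put $\phi(t)=\max(-1,\min(1,t))$ and $F=\phi(p)\chi(\Psi)$, so that $|F|\le1$. Using $t\phi(t)\ge|t|-1$, (S1) and $\varsigma>a$,
$$\mathbb E[(p-\mathbb Ep)F]\ge\|p\|_1-2-\frac{\|p\|_2\|\Psi\|_2}a\ge\Big(3^{-r}-\frac Ca\Big)\varsigma .$$
Combining this with (S5) and integrating by parts gives
$$\sum_j\mathbb E[v_j\chi_j\,\partial_jF]\ge\Big(3^{-r}-\frac Ca\Big)\varsigma.\tag{S6}$$

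*Step 3: locating the correlation.* Expand
$$\partial_jF=\partial_j[\phi(p)]\,\mathbb E_j[\chi(\Psi)]+\mathbb E_j[\phi(p)]\,\partial_j[\chi(\Psi)].$$
The second term contributes at most $a^{-1}\sum_j\|v_j\|_2\|\partial_j\Psi\|_2\le C\varsigma/a$ to (S6). In the contribution of the first term we may drop $\mathbb E_j$, because the other factors do not depend on $x_j$. Thus
$$\mathbb E\Big[\chi(\Psi)\sum_jv_j\chi_j\,\partial_j[\phi(p)]\Big]\ge\Big(3^{-r}-\frac Ca\Big)\varsigma.\tag{S7}$$

Suppose $\chi_j\,\partial_j[\phi(p)]\ne0$ at $x$. Then $p(x)$ and $p(x^{\oplus j})$ differ by at most $4a$, and they are neither both at least $1$ nor both at most $-1$. Hence $|p(x)|\le5a$.

The integrand of (S7) therefore vanishes outside the event $\{|p|\le5a,\ \Psi\le2a\}$. On that event it is at most
$$\sum_j|v_j\,\partial_jp|\le\varsigma^2\Psi/2\le a\varsigma^2.$$
Choose $a$ so that $C/a\le3^{-r}/2$ in (S7). Since $\Phi\le\Psi$, we obtain
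$$\mathbb P\big(|p|\le5a,\ \Phi\le2a\big)\ge\frac1{2\cdot3^ra\,\varsigma}.$$
The lemma follows with $K_0=2\cdot3^ra$. ∎

## S3. Lower bounds

Let $e_j$ be the elementary symmetric polynomial of degree $j$, with $e_0=1$.

**Lemma 2 (A local field that is never small).** *For $r\ge1$ and $N\ge N_0(r)$, there is a polynomial $g=\sum_{j=0}^ra_je_{r-j}$ with $a_0=1$ and $|a_j|\le1$ such that $|g(x)|\ge cN^{(r-1)/2}$ for every $x\in\{-1,+1\}^N$.*

*Proof of Theorem 2(i).* Form $M=\lfloor n/(d+1)\rfloor\ge16$ disjoint blocks. Block $b$ consists of two spins $u_b,v_b$ and a set $A_b$ of $N=d-1$ further spins. The reference model is
$$\mu_0(\sigma)\propto\exp\Big(\beta\sum_b(\sigma_{u_b}+\sigma_{v_b})\,g\big((\sigma_j)_{j\in A_b}\big)\Big).$$
Model $b$ adds the coupling $\alpha\sigma_{u_b}\sigma_{v_b}$. Every edge of $\mu_0$ lies in an interaction of strength $\beta$, and all degrees are at most $d$. So the $M$ models belong to $\mathcal M$, and their graphs are distinct.

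Let $G=\min|g|$. Model $b$ and the reference model have the same update rule except at $u_b$ and $v_b$. There the fields are $\beta g\pm\alpha$ and $\beta g$ respectively.

The Kullback–Leibler divergence between the two updates is a first-order Taylor remainder of $\ln\cosh$ with increment $\pm\alpha$. Since $\operatorname{sech}^2h\le4e^{-2|h|}$, it is at most $2\alpha^2e^{2\alpha-2\beta G}$, whatever the starting configuration. One of these two spins is selected with probability $2/n$. By the chain rule, the laws of the whole adaptive transcript satisfy
$$\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_0)\le\frac{4m\alpha^2}n\,e^{2\alpha-2\beta G}.$$

The right side bounds the mutual information between a uniform $b$ and the transcript. By Fano's inequality it must be at least $\frac34\ln M-\ln2\ge\frac12\ln M$. Lemma 2 gives $G\ge cd^{k/2-1}$, and the claim follows. ∎

*Proof of Lemma 2.* Define the Krawtchouk polynomials $\mathcal K_j(s)$ by
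$$\sum_j\mathcal K_j(s)t^j=(1-t^2)^{N/2}e^{s\operatorname{artanh}t}.$$
When $s=\sum_jx_j$, the right side equals $\prod_j(1+tx_j)$, so $\mathcal K_j(s)=e_j(x)$. The polynomial $\mathcal K_r$ has degree $r$ and leading coefficient $1/r!$.

Substitute $s=\sqrt Nz$ and replace $t$ by $t/\sqrt N$. The generating function then converges coefficientwise to $e^{zt-t^2/2}$. Hence $r!N^{-r/2}\mathcal K_r(\sqrt Nz)$ converges to the $r$-th Hermite polynomial, whose roots are simple. For large $N$, the roots of $\mathcal K_r$ are therefore at mutual distance at least $2c_1\sqrt N$, for some $c_1=c_1(r)>0$.

Consider the shifts $u\in[-1,1]$ for which some root lies within $1/(2r)$ of $N+u+2\mathbb Z$. They form a set of measure at most $1$, so we can choose $u$ outside it. Put $g(x)=\mathcal K_r(u+\sum_jx_j)$. The argument is at distance at least $1/(2r)$ from every root, and at least $c_1\sqrt N$ from all roots but one. Thus
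$$|g(x)|\ge\frac{(c_1\sqrt N)^{r-1}}{2r\cdot r!}.$$

Finally, $g=\sum_ja_je_{r-j}$, where $\sum_ja_jt^j=e^{u\operatorname{artanh}t}$. The series $\operatorname{artanh}t$ is dominated coefficientwise by $-\ln(1-t)$. So $|a_j|$ is at most the corresponding coefficient of $1/(1-t)$, which is $1$. ∎

*Proof of Theorem 2(ii).* We adapt the clique construction of Santhanam & Wainwright (2012). Let $A=\{1,\dots,d+1\}$. Set $J_S=\beta$ for every nonempty $S\subseteq A$ with $|S|\le k$ and $\{1,2\}\not\subseteq S$, and set all other couplings to zero. The second model also has $J_{\{1,2\}}=\alpha$.

Suppose $\sigma_j=-1$ for some $j\in A$. For each $(k-1)$-subset $U$ of $A\setminus\{1,2,j\}$, exactly one of $\sigma_U$ and $\sigma_{U\cup j}$ equals $-1$. All couplings are nonnegative. So in either model, the probability that some spin of $A$ is $-1$ is at most
$$\eta=2^{d+1}\exp\Big(-2\beta\binom{d-2}{k-1}\Big).$$

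The data contain at most $m+1$ configurations, each with the stationary law. Overwriting the spins of $A$ by $+1$ changes the data with probability at most $(m+1)\eta$, and gives the same law in both models. The two data laws are therefore within total variation distance $2(m+1)\eta$. Success with probability $3/4$ on both models requires distance at least $1/2$. ∎

## S4. Structure learning from short trajectories

*Proof of Theorem 4.* Fix an ordered pair $(i,j)$. Call a trajectory *usable* if its updates in $\{i,j\}$ are exactly $i,i,i,j,i,i$, in that order. Let $y_1,\dots,y_5$ be the values assigned to spin $i$, and put
$$Z=(y_1-y_4)(y_2-y_5).$$
Call a usable trajectory *clean* if no other neighbor of $i$ or $j$ is updated. Both events depend only on the update locations, so they are independent of the initial configuration $x$.

*The signal.* Consider a clean trajectory. Let $h_\pm$ be the values of $h_i$ with $x_j=\pm1$, and let $x_j'$ be the new value of spin $j$. Given $x$, the value $x_j'$ depends on the earlier updates only through $y_3$. Hence $y_1,y_2,y_4,y_5$ are independent given $(x,x_j')$, and
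$$\mathbb E[Z\mid\text{clean}]=\mathbb E\big[\mathbf 1\{x_j'\ne x_j\}(\tanh h_+-\tanh h_-)^2\big].$$
This vanishes if $(i,j)\notin E$.

Suppose $(i,j)\in E$. Put $q=\partial_jh_i$, $s=\max_\pm\operatorname{sech}^2h_\pm$ and $\pi_\pm(y)=e^{yh_\pm}/(2\cosh h_\pm)$. One of the laws $\pi_\pm$ gives mass at least $s/4$ to both values. Given $y_3$ and the other spins, the law of $x_j'$ does not depend on $x_j$. Averaged over $x_j$, the probability that spin $j$ flips is therefore at least
$$\tfrac12\sum_y\min\big(\pi_+(y),\pi_-(y)\big)\ge s/8.$$
By (S2) and $|q|\le w$,
$$|\tanh h_+-\tanh h_-|\ge\frac s2\big(1-e^{-4|q|}\big)\ge\frac{2s|q|}{1+4w}.$$
Jensen's inequality for the measure with density $q^2/\mathbb Eq^2$ now gives
$$\mathbb E[Z\mid\text{clean}]\ge\frac{\mathbb E[s^3q^2]}{2(1+4w)^2}\ge\frac{\kappa^3\alpha^2}{2(1+4w)^2}\ge\eta .$$
By Proposition 1 and Eq. (1), we may take $\eta=c\min(1,\alpha)^2d^{-C}e^{-C\tau}\le1$.

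*The algorithm.* Set $L=6+\lfloor\eta(n-2)/(64d)\rfloor$. A usable trajectory fails to be clean with probability at most $2d(L-6)/(n-2)\le\eta/32$. Since $|Z|\le4$, the mean of $Z$ on usable trajectories is at most $\eta/4$ for a non-edge and at least $3\eta/4$ for an edge.

A trajectory is usable with probability
$$\binom L6n^{-6}(1-2/n)^{L-6}\ge c(\eta/d)^6.$$
Take $R=\lceil Cd^6\eta^{-8}\ln(n/\delta)\rceil$, and declare an edge when the average of $Z$ over the usable trajectories exceeds $\eta/2$. By the Chernoff and Hoeffding bounds, all pairs are classified correctly with probability at least $1-\delta$.

For each trajectory, store the first six updates of every spin. Each pair is then processed in constant time per trajectory, so the total time is $O(Rn^2)$. ∎
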